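# The Cost of Scale Invariance: Sharp Lower Bounds for Averaged Invariants in Multi-reference Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article concerns one-dimensional multi-reference alignment in which each of $M$ observations is translated, dilated, and corrupted by white noise of variance $\sigma^2\ge1$. Hirn and Little recover the power spectrum from $M\gg\sigma^4$ observations when the dilations follow a known uniform distribution. They ask whether one could instead use a representation which is translation and dilation invariant, determines the signal, and is denoised by averaging. We determine the cost of this approach, measured by the worst-case mean squared error of a sample average over a ball of compactly supported signals with $\beta\ge2$ bounded derivatives. Every such representation, polynomial or not, needs $M\gg\sigma^{10}$, and one of degree five attains this threshold. Even an invariant which determines only the power spectrum needs $M\gg\sigma^8$. The lower bounds rest on explicit signals whose radially integrated bispectrum vanishes identically. For $\mathbf L^p$ normalized dilations, we also show that a complete invariant can be averaged at the rate $1/M$ if and only if $p<2$. The optimal asymptotic error is then of order $\sigma^{2k}/M$, where $k$ is the least odd integer exceeding both $3$ and $p/(2-p)$.

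## I. Introduction

In multi-reference alignment (MRA), a hidden signal must be estimated from many noisy copies, each moved by an unknown transformation. Here the transformations are translations and dilations. Fix $p\in[1,\infty]$, and for $g=(a,t)$ with $a>0$ let
$$(gf)(x)=a^{-1/p}f\big((x-t)/a\big).$$
Hirn and Little [1] study the following model with $p=\infty$, and point to $p=1$ as the natural choice in statistics.

**Model 1 (Noisy dilation MRA).** One observes $y_j=g_jf+\varepsilon_j$ for $1\le j\le M$, where:

- (i) each $g_jf$ is supported in $W=[-\frac12,\frac12]$;
- (ii) the $g_j=(a_j,t_j)$ are i.i.d., and $a_j$ is uniform with mean $1$ and variance $\eta^2\le 1/12$;
- (iii) the $\varepsilon_j$ are independent Gaussian white noises on $W$ with variance $\sigma^2$.

Without dilations, a standard method averages translation invariant features, namely the power spectrum and the bispectrum [2]. These cost of order $\sigma^4$ and $\sigma^6$ samples, and the translation distribution need not be known. Second moments which are not invariant can also be used [3]. Dilations bias these features. The bias is reduced in [4], and is removed in [1] by inverting the effect of the uniform distribution. For $\sigma\geq 1$ this gives squared error $O\big(\eta^2/M+(\sigma^4/M)^{2/3}\big)$ for the power spectrum on a bounded interval. Yin, Little and Hirn [5] extend the procedure to the bispectrum.

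These guarantees require knowledge of the dilation distribution. The conclusion of [1] therefore asks whether there is an invertible representation which is invariant to dilations as well, and from which the noise can be removed by averaging. Such a representation would solve the following model. Fix an integer $\beta\ge2$, and let $\|u\|_{(\beta)}$ be the largest $\mathbf L^\infty$ norm of the weak derivatives of $u$ of order at most $\beta$. Let $\mathcal F$ be the set of $u:\mathbb R\to\mathbb R$ supported in $W$ with $\|u\|_{(\beta)}\le1$.

**Model 2 (Distribution-free dilation MRA).** One observes $y_j=g_jf+\varepsilon_j$ with the noise of Model 1. Here $f\in\mathcal F$, and the $g_j$ are arbitrary subject to $g_jf\in\mathcal F$.

A map $\Phi$ from $\mathcal F$ to a separable Hilbert space is an *invariant* if $\Phi(gf)=\Phi(f)$ whenever $f,gf\in\mathcal F$. An invariant is *complete* if $\Phi(h)=\Phi(f)$ implies $h=gf$ for some $g$. It *determines the power spectrum* if $\Phi(h)=\Phi(f)$ implies $|\widehat h|=|\widehat{gf}|$ for some $g$. We measure how well averaging removes the noise by
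$$\mathcal R(\Phi)=\inf_T\ \sup_{f,g_1,\dots,g_M}\ \mathbb E\,\Big\|\frac1M\sum_{j=1}^MT(y_j)-\Phi(f)\Big\|^2, \tag{1}$$
with the supremum over Model 2. The statistic $T$ is any measurable map. It may be biased and may depend on $M$ and $\sigma$, so smoothing and frequency cutoffs are allowed. No regularity is assumed of $\Phi$.

We prove the following for $\sigma\ge1$.

1. For every $p$ and every complete invariant, $\mathcal R(\Phi)\to0$ requires $M/\sigma^{10}\to\infty$. For an explicit complete invariant of degree five, this condition is also sufficient.
2. If $\Phi$ only determines the power spectrum, $M/\sigma^8\to\infty$ is still required. Replacing the unbiasing of [1] by an averaged invariant thus at least squares the sample size.
3. If $p\ge2$, which includes the setting of [1], no nonconstant invariant has $\mathcal R(\Phi)=O(1/M)$. If $p<2$, some complete invariants do, and their optimal dependence on $\sigma$ is the staircase below.

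| Normalization | Optimal order of $\mathcal R(\Phi)$ as $M\to\infty$, for complete $\Phi$ |
|---|---|
| $1\le p<5/3$ | $\sigma^{10}/M$ |
| $5/3\le p<7/4$ | $\sigma^{14}/M$ |
| $7/4\le p<9/5$ | $\sigma^{18}/M$, and so on as $p\uparrow2$ |
| $2\le p\le\infty$ | the rate $1/M$ is unattainable |

It is well known that information which first appears in degree $k$ costs $\sigma^{2k}$ samples; see [6], and [7] for a recent general form. Those results concern finite-dimensional parameters and compact groups, over which one can average. Here the group is not compact, and the mean of $T$ is only approximately invariant.

Radial integrals of the bispectrum were introduced as scale invariant features by Chandran and Elgar [8]. For $p=1$ and probability densities, completeness is the classical problem of recovering a location-scale type from a maximal invariant [9], [10]. The classical arguments known to us use at least six variables. We borrow from them the idea of splitting the variables into blocks and taking Mellin transforms. Our main contribution is the lower bounds, and completeness in degree five serves to show that they are sharp.

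**Remark 1.** The lower bounds are worst-case statements about (1). They do not apply to all estimators. In particular, they do not cover methods which average features that are not invariant and process the averages afterwards.

Section II treats invariants of noiseless signals, and Section III proves the finite sample bounds. Section IV lists the questions which remain. The proof of one technical lemma is in the Appendix.

### A. Notation

A *signal* is a real, compactly supported function with two bounded weak derivatives. We write $\widehat f(\omega)=\int f(x)e^{-ix\omega}dx$, $Pf=|\widehat f|^2$ and $\gamma=1-1/p$. Let $\Sigma_k=\{\omega\in\mathbb R^k:\sum_i\omega_i=0\}$, and let $\Sigma_k^*$ be the subset on which no coordinate vanishes. The spectrum of order $k$ is $B_kf(\omega)=\prod_i\widehat f(\omega_i)$ for $\omega\in\Sigma_k$. It satisfies
$$B_k(gf)(\omega)=a^{k\gamma}B_kf(a\omega). \tag{2}$$
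On functions of several variables, $g$ acts in each variable. We put $\langle K,\Theta\rangle=\int K\Theta$ and $\mathbf 1=(1,\dots,1)$. Throughout, $\sigma\ge1$. Constants in $\lesssim$ never depend on $M$, $\sigma$, $T$ or $\Phi$.

## II. Infinite sample results

For a signal with $\int f=0$ and $k=2,3$, define
$$I_kf(\omega)=\int_0^\infty r^{k\gamma}B_kf(r\omega)\,\frac{dr}r,\qquad\omega\in\Sigma_k\setminus\{0\}.$$
These features are invariant by (2). The function $I_2f$ is determined by the single number $\int_0^\infty r^{2\gamma-1}Pf(r)\,dr$, and $I_3f$ is the radially integrated bispectrum. We first show that $I_3$ can miss a signal entirely.

**Proposition 1.** *For an integer $m\ge8$, let*
$$f_m(x)=\frac{d^m}{dx^m}(1-x^2)_+^{\alpha},\qquad\alpha=\tfrac32\big(m-\tfrac1p\big).$$
*Then $\widehat f_m$ vanishes to order exactly $m$ at $0$, $|\widehat f_m(\omega)|\lesssim(1+|\omega|)^{-(m-1)/2}$, and $I_3f_m\equiv0$.*

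*Proof.* Let $\nu=\alpha+\frac12$. By Poisson's integral, $\widehat f_m(\omega)=c_\nu(i\omega)^mw(\omega)$, where $c_\nu>0$ and $w(z)=z^{-\nu}J_\nu(z)$. The function $w$ is even and entire, with $w(0)\ne0$. We use the following standard facts about Bessel and Hankel functions [11]. For $r>0$,
$$2J_\nu(r)=H^{(1)}_\nu(r)+H^{(2)}_\nu(r),\qquad H_\nu^{(1)}(e^{i\pi}r)=-e^{-i\pi\nu}H_\nu^{(2)}(r).$$
In the closed upper half-plane, $z^\nu H^{(1)}_\nu(z)$ is bounded near $0$, and for $|z|\ge1$,
$$|H_\nu^{(1)}(z)|\lesssim|z|^{-1/2}e^{-\operatorname{Im}z},\qquad|w(z)|\lesssim|z|^{-\nu-1/2}e^{\operatorname{Im}z}.$$
Since $\alpha+1-m\ge(m-1)/2$, the first two claims follow.

If a coordinate of $\omega$ vanishes, then $B_3f_m(r\omega)=0$. Otherwise the moduli of the coordinates can be labeled $b_1,b_2,b_3>0$ with $b_3=b_1+b_2$. The choice of $\alpha$ gives $3\gamma+3m=2\nu+2$, so $I_3f_m(\omega)$ is a multiple of
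$$\int_0^\infty r^{\nu+1}J_\nu(b_3r)\,w(b_1r)\,w(b_2r)\,dr=\frac12\int_{-\infty}^\infty G(r)\,dr,$$
where $G(z)=z^{\nu+1}H^{(1)}_\nu(b_3z)w(b_1z)w(b_2z)$. The function $G$ is analytic in the upper half-plane and continuous on its closure. The exponential factors cancel because $b_3=b_1+b_2$, so $G(z)=O(|z|^{-\nu-1/2})$. As $\nu>\frac12$, Cauchy's theorem shows that the integral is zero. ∎

**Remark 2.** These examples can have any finite number of derivatives, but no example is $\mathbf C^\infty$. Indeed, let $f$ be a smooth signal with $\widehat f(\omega)\sim c\,\omega^n$ at $0$, where $c\neq0$ and $n\ge1$. By dominated convergence, as $\theta\downarrow0$,
$$\theta^{-n}I_3f(\theta,1-\theta,-1)\to c\int_0^\infty r^{3\gamma+n-1}Pf(r)\,dr\neq0.$$

We now construct the invariants which will match our lower bounds. Fix $k\ge5$. Let $U_0,U_1,\dots$ be balls in $\Sigma_k$ whose closures lie in $\Sigma_k^*$ and which form a base for the topology of $\Sigma_k^*$. For $\ell\ge1$ and $x\in\mathbb R^k$, put
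$$\psi_\ell=\frac{1_{U_\ell}}{|U_\ell|}-\frac{1_{U_0}}{|U_0|},\qquad\Psi_\ell(x)=\int_{\Sigma_k}\psi_\ell(\omega)e^{-i\omega\cdot x}d\omega.$$
Then $\langle\Psi_\ell(r\,\cdot),f^{\otimes k}\rangle=\int\psi_\ell(\omega)B_kf(r\omega)\,d\omega$. There are constants $C_\ell$ such that, for all $r>0$ and $f\in\mathcal F$,
$$\|\Psi_\ell(r\,\cdot)\|_{\mathbf L^2(W^k)}\le C_\ell\big(r\wedge r^{-(k-1)/2}\big),\qquad|\langle\Psi_\ell(r\,\cdot),f^{\otimes k}\rangle|\le C_\ell\big(r\wedge r^{-k\beta}\big). \tag{3}$$
For small $r$, both bounds follow from $\int\psi_\ell=0$. For large $r$, the first follows from Plancherel's theorem on $\Sigma_k$, and the second from $|\widehat f(\omega)|\le|\omega|^{-\beta}$. Define
$$\varphi_\ell(f)=\int_0^\infty r^{k\gamma}\langle\Psi_\ell(r\,\cdot),f^{\otimes k}\rangle\frac{dr}r,\qquad\Phi_k(f)=\big(2^{-\ell}C_\ell^{-1}\varphi_\ell(f)\big)_{\ell\ge1}. \tag{4}$$
Each $\varphi_\ell$ is defined for all signals and is invariant by (2). The sequence $\Phi_k(f)$ is square summable for $f\in\mathcal F$.

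To invert $\Phi_k$ we use the transform
$$A_f(s;\xi)=\int_{\operatorname{Re}\lambda=c}\lambda^{-s}B_nf(i\lambda\xi)\,d\lambda,\qquad\xi\in\Sigma_n^*,\quad\operatorname{Re}s>0,$$
where $n=k-2\ge3$. Since $\widehat f$ is entire and decays quadratically in horizontal strips, $A_f$ is analytic in $s$ and independent of $c>0$. The next lemma says that for most large $s$, it reveals the Laplace transform $L_f(\lambda)=\int f(x)e^{-\lambda x}dx$. Let $D=\{s:|s-1|\le\frac1{20}\}$. For $v\in(0,1]^{n-2}$ and $r>n$, let
$$\xi_r(v)=\Big(1,\ -1+\tfrac1r\textstyle\sum_iv_i,\ -\tfrac{v_1}r,\dots,-\tfrac{v_{n-2}}r\Big)\in\Sigma_n^*.$$

**Lemma 1.** *Let $f$ be a signal whose support has convex hull $[0,1]$. There are compact sets $S_r\subset D$, with $|D\setminus S_r|\to0$ as $r\to\infty$, which have the following property. If $r\to\infty$ along a sequence and $s_r\in S_r$ converges to $s$, then there are numbers $N_r\ne0$ such that, for every $v$,*
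$$N_r^{-1}A_f\big(rs_r;\xi_r(v)\big)\to\prod_iL_f(v_is).$$

*Proof.* See the Appendix. ∎

**Proposition 2.** *Let $k\ge5$, and let $f,h$ be signals with $\varphi_\ell(f)=\varphi_\ell(h)$ for all $\ell$. Then $h=c\,gf$ for some $g$ and some real $c$ with $c^k=1$. Thus $\Phi_k$ determines the power spectrum, and it is complete when $k$ is odd.*

*Proof.* For $\omega,\omega'\in\Sigma_k^*$, the function
$$Z_f(\omega,\omega')=\int_0^\infty r^{k\gamma}\big[B_kf(r\omega)-B_kf(r\omega')\big]\frac{dr}r$$
is continuous. By hypothesis, $(Z_f-Z_h)(\cdot,\omega')$ has the same average over every $U_\ell$, so it is constant. It vanishes at $\omega'$, and hence $Z_f=Z_h$.

Take $\omega=(b,-b,\xi)$ and $\omega'=(2b,-2b,\xi)$, with $b>0$ and $\xi\in\Sigma_n^*$. Integrating against $b^{k\gamma-z}\,db/b$ gives
$$\widetilde P_f(k\gamma-z)\,\widetilde B_f(z;\xi)=\widetilde P_h(k\gamma-z)\,\widetilde B_h(z;\xi), \tag{5}$$
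where
$$\widetilde P_f(z)=\int_0^\infty r^z\big[Pf(r)-Pf(2r)\big]\frac{dr}r,\qquad\widetilde B_f(z;\xi)=\int_0^\infty r^zB_nf(r\xi)\frac{dr}r.$$
These integrals converge absolutely for $-2<\operatorname{Re}z<4$ and $0<\operatorname{Re}z<2n$, respectively. Fubini's theorem therefore gives (5) on a nonempty open strip.

For a nonzero signal, neither Mellin transform vanishes identically. So either $f=h=0$, or both are nonzero. In the second case, invariance lets us assume that both supports have convex hull $[0,1]$.

By (5), the ratio $\widetilde B_h/\widetilde B_f$ does not depend on $\xi$. By analyticity,
$$\widetilde B_f(z;\xi)\widetilde B_h(z;\xi')=\widetilde B_h(z;\xi)\widetilde B_f(z;\xi'),\qquad0<\operatorname{Re}z<2n.$$
For $0<\operatorname{Re}s<1$, moving the contour in $A_f$ to the imaginary axis gives
$$A_f(s;\xi)=ie^{i\pi s/2}\widetilde B_f(1-s;\xi)+ie^{-i\pi s/2}\widetilde B_f(1-s;-\xi).$$
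Bilinearity and analytic continuation now yield
$$A_f(s;\xi)A_h(s;\xi')=A_h(s;\xi)A_f(s;\xi'),\qquad\operatorname{Re}s>0.$$

For large $r$, the sets which Lemma 1 assigns to $f$ and $h$ intersect. Choose $s_r$ in the intersection, and pass to a subsequence converging to some $s\in D$. Then for all $v,v'$,
$$\prod_iL_f(v_is)L_h(v_i's)=\prod_iL_h(v_is)L_f(v_i's).$$
Pick $b\in(0,1]$ with $L_f(bs)L_h(bs)\ne0$, and take $v'=(b,\dots,b)$ and $v=(x,b,\dots,b)$. We obtain $L_h(xs)=cL_f(xs)$ for all $x\in(0,1]$, with $c$ constant. Hence $h=cf$ and $c$ is real. Finally, (5) gives $c^k=1$. ∎

## III. Finite sample bounds

We use two standard consequences of the Wiener–Itô expansion and the Cameron–Martin formula [12].

First, let $T$ be real-valued with $V=\operatorname{Var}T(\varepsilon)<\infty$. Then there are symmetric kernels $K_d\in\mathbf L^2(W^d)$ such that
$$\mathbb E\,T(u+\varepsilon)=\sum_{d\ge0}\langle K_d,u^{\otimes d}\rangle,\qquad V=\sum_{d\ge1}d!\,\sigma^{2d}\|K_d\|_2^2. \tag{6}$$
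Since $\|u\|_2\le1$ on $\mathcal F$, the Cauchy–Schwarz inequality gives
$$\sum_{d\ge k}|\langle K_d,u^{\otimes d}\rangle|\le2\sqrt V\sigma^{-k},\qquad u\in\mathcal F,\ k\ge1. \tag{7}$$

Second, for $K\in\mathbf L^2(W^k)$, the multiple Wiener–Itô integral $T_K$ satisfies
$$\mathbb E\,T_K(u+\varepsilon)=\langle K,u^{\otimes k}\rangle,\qquad\operatorname{Var}T_K(u+\varepsilon)\lesssim\sigma^{2k}\|K\|_2^2,\qquad u\in\mathcal F. \tag{8}$$

### A. Results for consistent averaging

By (7), an invariant which can be averaged from far fewer than $\sigma^{10}$ samples is close to a quartic polynomial. That polynomial is only approximately invariant, so Proposition 1 does not apply to it directly. Two lemmas close this gap. On functions of $d\le3$ variables, let
$$X_1=\sum_i\partial_i,\qquad X_2=x\cdot\nabla+\frac dp$$
be the generators of translations and dilations. Let $\mathcal N=\{(a,t):|t|,|\log a|\le\frac1{10}\}$ and $q=3\beta+4$.

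**Lemma 2.** *Let $K\in\mathbf L^2(W^d)$ be symmetric, with $d\le3$. Suppose that*
$$|\langle K,(g-1)u^{\otimes d}\rangle|\le\delta\|u\|_{(\beta)}^d$$
*for all $g\in\mathcal N$ and all smooth $u$ supported in $[-\frac14,\frac14]$. Then for $i=1,2$ and every $\Theta\in\mathbf C^{q+1}$ supported in $[-\frac15,\frac15]^d$,*
$$|\langle K,X_i\Theta\rangle|\lesssim\delta\|\Theta\|_{(q+1)}.$$

*Proof.* By polarization, $|\langle K,(g-1)(u_1\otimes\dots\otimes u_d)\rangle|\lesssim\delta\prod_i\|u_i\|_{(\beta)}$.

Expand $\Theta$ in a Fourier series on $W^d$. Multiply by $\prod_i\chi(x_i)$, where $\chi$ is smooth, supported in $[-\frac14,\frac14]$, and equal to $1$ on $[-\frac15,\frac15]$. This writes $\Theta$ as a sum of tensor products indexed by $\mathbf n\in\mathbb Z^d$. The coefficients are $\lesssim\|\Theta\|_{(q)}(1+|\mathbf n|)^{-q}$, and the products of norms are $\lesssim(1+|\mathbf n|)^{d\beta}$. Since $q>d\beta+d$,
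$$|\langle K,(g-1)\Theta\rangle|\lesssim\delta\|\Theta\|_{(q)},\qquad g\in\mathcal N.$$
The same bound holds with $X_i\Theta$ in place of $\Theta$.

Let $\varrho$ be a smooth probability density supported in $[-\frac1{10},\frac1{10}]$. Integration by parts gives
$$X_i\Theta=-\int\varrho(\tau)(e^{\tau X_i}-1)X_i\Theta\,d\tau-\int\varrho'(\tau)(e^{\tau X_i}-1)\Theta\,d\tau.$$
Each $e^{\tau X_i}$ here is the action of an element of $\mathcal N$, so the preceding bound applies to both integrands. ∎

**Lemma 3.** *Let $d\le3$, and let $\Theta$ be real and supported in $[-\frac1{15},\frac1{15}]^d$. Suppose that $\widehat\Theta(0)=0$, that $|\widehat\Theta(\omega)|\lesssim(1+|\omega|)^{-q-6}$, and that*
$$\int_0^\infty r^{d\gamma}\widehat\Theta(r\omega)\frac{dr}r=0\qquad\text{for all }\omega\in\Sigma_d\setminus\{0\}. \tag{9}$$
*Then $\Theta=X_1\Theta_1+X_2\Theta_2$ for some $\Theta_1,\Theta_2\in\mathbf C^{q+1}$ supported in $[-\frac15,\frac15]^d$.*

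*Proof.* For $\omega\in\Sigma_d$, let $S(\omega)=\int_0^1r^{d\gamma}\widehat\Theta(r\omega)\,dr/r$. This converges because $\widehat\Theta(0)=0$, and integration by parts gives $(\omega\cdot\nabla+d\gamma)S=\widehat\Theta$. By (9), $S(\omega)$ is also minus the integral over $r\ge1$. Therefore $|S(\omega)|\lesssim(1+|\omega|)^{-q-6}$.

Let $\Pi$ be the orthogonal projection onto $\Sigma_d$, and let $\chi$ be a smooth probability density supported in $[-\frac1{15},\frac1{15}]$. Define
$$\widehat\Theta_2(\omega)=-S(\Pi\omega)\,\widehat\chi(\omega\cdot\mathbf 1).$$
This is $O((1+|\omega|)^{-q-6})$, so $\Theta_2\in\mathbf C^{q+2}$.

For $r\le1$, the function $\widehat\Theta(r\Pi\omega)\widehat\chi(\omega\cdot\mathbf 1)$ is the Fourier transform of the image of $\Theta(x)\chi(t)\,dx\,dt$ under $(x,t)\mapsto r\Pi x+t\mathbf 1$. That measure is supported in $[-\frac15,\frac15]^d$. The integral over $r$ converges in the sense of tempered distributions, so $\Theta_2$ is supported in the same cube.

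The Fourier transform of $X_2\Theta_2$ is $-(\omega\cdot\nabla+d\gamma)\widehat\Theta_2$, which equals $\widehat\Theta$ on $\Sigma_d$. Hence $\Theta-X_2\Theta_2$ has integral zero along every line parallel to $\mathbf 1$. Set
$$\Theta_1(x)=\int_{-\infty}^0(\Theta-X_2\Theta_2)(x+t\mathbf 1)\,dt.$$
This function is $\mathbf C^{q+1}$ and satisfies $X_1\Theta_1=\Theta-X_2\Theta_2$. It is supported in the cube because the cube is convex. ∎

Now let $m=6\beta+21$, so that $(m-1)/2=q+6$. Put
$$f_*(x)=c\,f_m(15x),\qquad h_*(x)=c'f_{m+2}(15x),$$
with $c,c'>0$ chosen so that $f_*,h_*\in\mathcal F$ and $I_2f_*=I_2h_*$.

The signal $f_*$ is odd, so $-f_*$ is its mirror image. It is not of the form $gf_*$, since equality of the supports forces $g$ to be the identity. Moreover $Ph_*\ne P(gf_*)$ for every $g$, since the two vanish to different orders at $0$. Our main result is that averaged invariants cannot cheaply separate these pairs.

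**Theorem 1.** *Assume Model 2, with $1\le p\le\infty$, $\sigma\ge1$ and $M\ge1$. Every invariant $\Phi$ satisfies*
$$\mathcal R(\Phi)\gtrsim\|\Phi(f_*)-\Phi(-f_*)\|^2\Big(1\wedge\frac{\sigma^{10}}M\Big),$$
$$\mathcal R(\Phi)\gtrsim\|\Phi(f_*)-\Phi(h_*)\|^2\Big(1\wedge\frac{\sigma^{8}}M\Big),$$
*with constants depending only on $p$ and $\beta$. The first norm is positive if $\Phi$ is complete, and the second if $\Phi$ determines the power spectrum.*

*Proof.* Let $(h,k)$ be either $(-f_*,5)$ or $(h_*,4)$. Suppose that $T$ has worst-case error $\rho^2<\infty$ in (1). By projecting onto the real line spanned by $\Phi(f_*)-\Phi(h)$, we may assume that $\Phi$ and $T$ are real-valued.

Take every $g_j$ to be the identity. Then $|\mathbb E\,T(u+\varepsilon)-\Phi(u)|\le\rho$ on $\mathcal F$, and $\operatorname{Var}T(\varepsilon)\le M\rho^2$. By (6) and (7),
$$\Big|\Phi(u)-\sum_{d<k}\langle K_d,u^{\otimes d}\rangle\Big|\le\delta:=\rho\big(1+2\sqrt M\sigma^{-k}\big),\qquad u\in\mathcal F. \tag{10}$$

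Let $g\in\mathcal N$, and let $u$ be supported in $[-\frac14,\frac14]$ with $\|u\|_{(\beta)}=e^{-(\beta+1)/10}$. For $\lambda\in[0,1]$, both $\lambda u$ and $\lambda gu$ lie in $\mathcal F$. Invariance and (10) give
$$\Big|\sum_{d<k}\lambda^d\langle K_d,(g-1)u^{\otimes d}\rangle\Big|\le2\delta.$$
The coefficients of a polynomial of degree at most four are bounded by a constant times its maximum on $[0,1]$. By homogeneity, $K_1,K_2,K_3$ therefore satisfy the hypothesis of Lemma 2 with a constant multiple of $\delta$.

For $d=1,2,3$, the function $\Theta=f_*^{\otimes d}-h^{\otimes d}$ satisfies the hypotheses of Lemma 3. The decay and the condition $\widehat\Theta(0)=0$ come from Proposition 1. Condition (9) is empty for $d=1$. It holds for $d=2$ because $I_2f_*=I_2h$, and for $d=3$ because $I_3f_*=I_3h=0$. The resulting $\Theta_1,\Theta_2$ depend only on $p$ and $\beta$, so Lemma 2 gives
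$$|\langle K_d,f_*^{\otimes d}-h^{\otimes d}\rangle|\lesssim\delta,\qquad d=1,2,3.$$
When $k=5$, the term $d=4$ vanishes since $h=-f_*$. Using (10) once more, we obtain $|\Phi(f_*)-\Phi(h)|\lesssim\rho(1+\sqrt M\sigma^{-k})$. Squaring and taking the infimum over $T$ finishes the proof. ∎

The exponent $10$ cannot be increased.

**Theorem 2.** *Assume Model 2, with $1\le p\le\infty$ and $M\ge\sigma^{10}\ge1$. The complete invariant $\Phi_5$ satisfies*
$$\mathcal R(\Phi_5)\lesssim\Big(\frac{\sigma^{10}}M\Big)^{\frac{5\beta-5}{5\beta-2}}.$$

*Proof.* For $k\ge5$ and $\Lambda\ge1$, let $K^{\ell,\Lambda}=\int_0^\Lambda r^{k\gamma}\Psi_\ell(r\,\cdot)\,dr/r$. Let $T$ have coordinates $2^{-\ell}C_\ell^{-1}T_{K^{\ell,\Lambda}}$. By (3), the bias of $T(y_j)$ for $\Phi_k(g_jf)=\Phi_k(f)$ has norm $\lesssim\Lambda^{-k(\beta-\gamma)}$. By (3), (8) and independence,
$$\mathcal R(\Phi_k)\lesssim\Lambda^{-2k(\beta-\gamma)}+\frac{\sigma^{2k}}M\Big(1+\int_1^\Lambda r^{k\gamma-(k-1)/2}\frac{dr}r\Big)^2. \tag{11}$$
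For $k=5$ and $\gamma\le1$, this is $\lesssim\Lambda^{-10(\beta-1)}+\sigma^{10}\Lambda^6/M$. Take $\Lambda=(M/\sigma^{10})^{1/(10\beta-4)}$. ∎

**Corollary 1.** *In Model 2, let $M$ and $\sigma\ge1$ vary along a sequence. Some fixed complete invariant has $\mathcal R(\Phi)\to0$ if and only if $M/\sigma^{10}\to\infty$.*

**Remark 3.** The set $\mathcal F$ is compact in $\mathbf L^2$, and $\Phi_5$ is continuous on it by (3). Choose $\widetilde f\in\mathcal F$ so that $\Phi_5(\widetilde f)$ is closest to the sample average. By Proposition 2, the $\mathbf L^2$ distance from $\widetilde f$ to the orbit of $f$ tends to zero in probability when $M/\sigma^{10}\to\infty$.

### B. Results at the parametric rate

The threshold in Corollary 1 is the same for all normalizations. The normalization does decide whether the frequency cutoff $\Lambda$ can be avoided. Let
$$\mathcal V(\Phi)=\liminf_{M\to\infty}M\,\mathcal R(\Phi).$$
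For $p<2$, let $k_0$ be the least integer greater than $p/(2-p)$. Let $k_1$ be the least odd integer greater than both $3$ and $p/(2-p)$.

**Theorem 3.** *Assume Model 2 with $\sigma\ge1$. Below, $c_\Phi>0$ does not depend on $\sigma$.*

- *(i) If $p\ge2$, then $\mathcal V(\Phi)=\infty$ for every nonconstant invariant. Moreover, no statistic of finite variance has a mean which is a nonconstant invariant.*
- *(ii) If $p<2$, every complete invariant has $\mathcal V(\Phi)\ge c_\Phi\sigma^{2k_1}$. The complete invariant $\Phi_{k_1}$ has $\mathcal R(\Phi_{k_1})\lesssim\sigma^{2k_1}/M$ for all $M$.*
- *(iii) If $p<2$, every invariant which determines the power spectrum has $\mathcal V(\Phi)\ge c_\Phi\sigma^{2(k_0\vee4)}$. For $8/5\le p<2$, this order is attained by $\Phi_{k_0}$.*

*Proof.* For $p<2$, the condition $k>p/(2-p)$ is equivalent to $k\gamma<(k-1)/2$. We may then let $\Lambda\to\infty$ in (11). Together with Proposition 2, this gives both upper bounds, since $k_0\ge5$ when $p\ge8/5$.

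For the lower bounds, project onto a line as before, so that $\Phi$ is real-valued. Suppose that $\mathcal V=\mathcal V(\Phi)<\infty$. Choose $M_i\to\infty$ and statistics $T_i$ whose worst-case errors are $(\mathcal V+o(1))/M_i$. Their biases tend to zero, and $\operatorname{Var}T_i(\varepsilon)\le\mathcal V+o(1)$. A subsequence of $T_i(\varepsilon)$ thus converges weakly in $\mathbf L^2$ to some $T(\varepsilon)$ with variance at most $\mathcal V$.

The likelihood ratio of $u+\varepsilon$ with respect to $\varepsilon$ is square integrable. Hence
$$\Phi(u)=\mathbb E\,T(u+\varepsilon)=\sum_{d\geq 0}\langle K_d,u^{\otimes d}\rangle,\qquad u\in\mathcal F.$$
From here on we use only this identity and (7), so the argument also covers the second claim of (i).

Split $W$ into $N$ equal intervals $W_1,\dots,W_N$, and let $g_i$ map $W$ onto $W_i$. For $u\in\mathcal F$ and small $\lambda$, we have $\Phi(\lambda g_iu)=\Phi(\lambda u)$. Comparing powers of $\lambda$ gives $\langle K_d,(g_iu)^{\otimes d}\rangle=\langle K_d,u^{\otimes d}\rangle$. Also $\|g_iu\|_2^2\le N^{2/p-1}$. Applying the Cauchy–Schwarz inequality on each cube $W_i^d$ and summing, we find
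$$N\langle K_d,u^{\otimes d}\rangle^2\le N^{d(2/p-1)}\int_{\bigcup_iW_i^d}K_d^2.$$
For $d\ge2$, the union has measure $N^{1-d}$, so the last integral tends to zero. Consequently, for $p>1$, the term of degree $d\ge1$ vanishes whenever $d(2/p-1)\le1$. (For $d=1$ this inequality is strict, so a bounded integral suffices.)

If $p\ge2$, every term with $d\geq1$ vanishes and $\Phi$ is constant. This proves (i).

If $3/2\le p<2$, the terms with $1\le d<k_0$ vanish. In this range $k_0\ge4$, and $k_1$ is the least odd integer which is at least $k_0$. Only odd degrees contribute to $\Phi(f_*)-\Phi(-f_*)$, so (7) gives
$$|\Phi(f_*)-\Phi(-f_*)|\le4\sqrt{\mathcal V}\,\sigma^{-k_1},\qquad|\Phi(f_*)-\Phi(h_*)|\le4\sqrt{\mathcal V}\,\sigma^{-k_0}.$$

If $p<3/2$, then $k_1=5$ and $k_0\vee4=4$, and both lower bounds follow from Theorem 1. ∎

## IV. Conclusion

On the class $\mathcal F$, a complete invariant of the kind proposed in [1] exists if averaging may leave a bias which vanishes with the sample size. Its optimal sample complexity is $\sigma^{10}$, compared with $\sigma^6$ for the bispectrum under translations alone. If the average must be exactly unbiased with finite variance, then no nonconstant invariant exists for the normalization of [1]. The decision there to unbias for dilations, instead of building in invariance, thus avoids a provable cost.

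Some questions remain open. For invariants which determine only the power spectrum, we place the exponent for consistent averaging between $8$ and $10$ but do not identify it. By Remark 2, a lower bound for infinitely smooth classes would need different examples. Finally, our inversion of $\Phi_5$ is qualitative, and we make no claim about its numerical stability.

## Appendix: Proof of Lemma 1

We use the saddle point method. The Laplace transform of $f$ may have many zeros, so we first find a large set of points near which it behaves like an exponential. The device, sliding paraboloids, comes from the Alexandrov–Bakelman–Pucci estimate [13].

Scale $f$ so that $\|f\|_1\le1$. Write $L=L_f$ and $R(\lambda)=\int f(1-x)e^{-\lambda x}dx$, so that $|L|,|R|\le1$ in the right half-plane. Let $D'=\{z:|z-1|\le\frac12\}$ and $u_r(z)=r^{-1}\log|L(rz)|$.

*Step 1: $u_r$ is small at most points.* The Ahlfors–Heins theorem [14] states the following. If $u\le0$ is subharmonic in the right half-plane, $u\not\equiv-\infty$, and $\mu=\sup u(\lambda)/\operatorname{Re}\lambda$, then $u(re^{i\phi})/r\to\mu\cos\phi$ for almost every $\phi$.

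For $u=\log|L|$ we have $\mu=0$. Otherwise the Paley–Wiener theorem would force $f$ to vanish on $[0,|\mu|]$. So $u_r\to0$ almost everywhere in $D'$. We can therefore choose $\epsilon=\epsilon_r\to0$ such that, for large $r$, every disk of radius $\epsilon$ centered in $D$ contains a point where $u_r\ge-\epsilon^3$. We choose $\epsilon_r$ so that the same holds for $R$.

*Step 2: contact points.* Let $E_L$ be the compact set of all $\zeta$ which maximize $u_r(z)-\epsilon|z-y|^2$ over $z\in D'$, for some $y\in D$. The maximum is at least $-2\epsilon^3$. Hence $u_r(\zeta)\ge-2\epsilon^3$ and $|\zeta-y|\le2\epsilon$. In particular, for large $r$, $|\zeta-1|\le\frac1{10}$ and $u_r$ is harmonic near $\zeta$.

At such a point, $\nabla u_r(\zeta)=2\epsilon(\zeta-y)$. With $\kappa_L(\zeta)=L'(r\zeta)/L(r\zeta)$, this gives $|\kappa_L(\zeta)|\le4\epsilon^2$ and
$$u_r(z)\le u_r(\zeta)+\operatorname{Re}\big[\kappa_L(\zeta)(z-\zeta)\big]+\epsilon|z-\zeta|^2,\qquad z\in D'. \tag{12}$$

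The map $\zeta\mapsto\zeta-\nabla u_r(\zeta)/(2\epsilon)$ sends $E_L$ onto $D$. On $E_L$, the Hessian of $u_r$ has trace zero and eigenvalues at most $2\epsilon$. The Jacobian of the map therefore lies in $[0,1]$ there, and the area formula gives $|E_L|\ge|D|$.

*Step 3: $\kappa_L$ is $O(\epsilon)$-Lipschitz on $E_L$.* Let $\zeta_1,\zeta_2\in E_L$ be at distance $b>0$. Let $Q_1,Q_2$ be the corresponding right sides of (12). Their difference $\Delta=Q_1-Q_2$ is affine, with $\Delta(\zeta_2)\ge0$, and $u_r\le Q_1-\Delta_+$ on $D'$.

The circle $|z-\zeta_1|=2b$ lies in $D'$. On it, $\Delta\ge|\nabla\Delta|\,b\,(2\cos\phi-1)$, where $\phi$ is the angle from $\nabla\Delta$. The sub-mean value inequality gives
$$Q_1(\zeta_1)=u_r(\zeta_1)\le Q_1(\zeta_1)+4\epsilon b^2-c\,|\nabla\Delta|\,b$$
for an absolute constant $c>0$. So $|\nabla\Delta|\lesssim\epsilon b$. The claim follows, since $\nabla u_r(\zeta_1)-\nabla u_r(\zeta_2)=\nabla\Delta+2\epsilon(\zeta_1-\zeta_2)$.

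Define $E_R$ and $\kappa_R$ in the same way, and put $E=E_L\cap E_R$ and $\kappa=\kappa_L+\kappa_R$. Both $E_L$ and $E_R$ lie within $2\epsilon$ of $D$, so $|E|\ge|D|-O(\epsilon)$. On $E$, the map $\zeta\mapsto\zeta(1+\kappa(\zeta))$ moves points by $O(\epsilon^2)$ and changes distances by a factor $1+O(\epsilon)$. Let $S_r$ be the intersection of its image with $D$. Then $|D\setminus S_r|\to0$.

*Step 4: the saddle point.* Write $s_r=\zeta(1+\kappa(\zeta))$ with $\zeta\in E$, so that $\zeta\to s$. Let
$$Y_L(w)=\frac{L(r\zeta+\sqrt r\,w)}{L(r\zeta)}\,e^{-\kappa_L\sqrt r\,w},$$
and define $Y_R$ likewise. We have $Y_L(0)=1$, and (12) gives $|Y_L(w)|\le e^{\epsilon|w|^2}$ for $|w|\le\frac25\sqrt r$. By the theorems of Montel and Liouville, $Y_L\to1$ locally uniformly. The same holds for $Y_R$.

With $\theta=r^{-1}\sum_iv_i$, we have
$$B_nf(i\lambda\xi_r(v))=e^\lambda R(\lambda)\,L\big((1-\theta)\lambda\big)\prod_iL(v_i\lambda/r).$$
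Integrate along $\lambda=r(\zeta+i\tau)$, with $\tau=w/\sqrt r$ and $w\in\mathbb R$. Put $N_r'=i\sqrt r\,(r\zeta)^{-rs_r}e^{r\zeta}L(r\zeta)R(r\zeta)$. Then
$$\frac{A_f(rs_r;\xi_r(v))}{N_r'}=\int_{\mathbb R}e^{rF(\tau)}\,Y_R(iw)\,Y_L\Big(iw-\frac{\theta\lambda}{\sqrt r}\Big)e^{-\kappa_L\theta\lambda}\prod_iL\big(v_i(\zeta+i\tau)\big)\,dw, \tag{13}$$
where $F(\tau)=s_r\big[i\tau/\zeta-\log(1+i\tau/\zeta)\big]$.

Consider first $|\tau|\le\frac14$, where $\theta\lambda$ is bounded. We use the inequality
$$\Big|x-\log(1+x)-\frac{x^2}2\Big|\le\frac{|x|^3}{3(1-|x|)},\qquad |x|<1.$$
Since $|\zeta-1|\le\frac1{10}$ and $s_r/\zeta\to1$, it gives $\operatorname{Re}F(\tau)\le-\tau^2/4$ for large $r$. The integrand in (13) is thus $O(e^{-w^2/8})$ on this range. For fixed $w$, $rF(w/\sqrt r)\to-w^2/(2s)$. By dominated convergence, this part of (13) tends to $\sqrt{2\pi s}\prod_iL(v_is)$.

Now let $|\tau|\ge\frac14$. Since $|L|,|R|\le1$ and $|L(r\zeta)R(r\zeta)|\ge e^{-4\epsilon^3r}$, the integrand has modulus at most $e^{4\epsilon^3r-r\Gamma(\tau)}$, where $\Gamma(\tau)=\operatorname{Re}[s_r\log(1+i\tau/\zeta)]$. The bound on $\operatorname{Re}F$ gives $\Gamma(\pm\frac14)\ge\frac1{64}-o(1)$. Moreover,
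$$\Gamma'(\tau)=\frac{\tau\operatorname{Re}s_r-|\zeta|^2\operatorname{Im}\kappa}{|\zeta+i\tau|^2}.$$
For large $r$ and $|\tau|\ge\frac14$, this derivative has the sign of $\tau$ and modulus $\gtrsim1/|\tau|$. Therefore $\Gamma(\tau)\gtrsim1+\log(4|\tau|)$, and this part of (13) is exponentially small in $r$. The lemma follows with $N_r=\sqrt{2\pi s}\,N_r'$. ∎
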